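# Rates of Estimation for Scale Parameters in Location Mixtures with Bounded Mixing Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of θ in the location mixture θ(X + Y) when the unknown Y is confined to a known interval of length B and θ to a compact interval. The known variable X is self-decomposable, nonnormal and of finite variance. If X has infinite variation, the rate $n^{-1/2}$ is unattainable for every B. If X has finite variation and its jumps span an interval of length ℓ ≤ ∞, the exact minimax rate is $n^{-1/(2m+2)}$ with $m=\lfloor B/\ell\rfloor$, provided B/ℓ is not a positive integer. In particular, for the square summable series of exponentials in Ishwaran (1996a), bounding Y restores the parametric rate if and only if the coefficients are absolutely summable. When the small jumps have an index greater than one and the large jumps have a tail exponent, we also find the exponent of the rate. Every value in (0, 1/2] occurs.

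## 1. Introduction

Ishwaran (1996a) approached the Weibull duration model of Heckman and Singer (1984) through the location mixture

$$M=\theta(X+Y),\qquad \theta>0. \tag{1}$$

Here X and Y are independent and only the law of X is known. His kernels were the series

$$X=\alpha_0+\sum_{j\ge1}\alpha_j(W_j-1),\qquad 0<\sum_{j\ge1}\alpha_j^2<\infty, \tag{2}$$

in independent standard exponentials, with $|\alpha_1|\ge|\alpha_2|\ge\cdots$. They include the Laplace, Gumbel and logistic laws. He proved that a bound on the exponential moments of Y of order $(1+d)/|\alpha_1|$ allows no rate better than $n^{-d/(2d+1)}$. Estimators for moment-constrained Weibull mixtures were given by Honoré (1990) and, with optimal rates, by Ishwaran (1996b).

The exponent $d/(2d+1)$ is the same for all kernels (2), and it tends to 1/2 as the constraint tightens. This suggests that the tails of Y are the only obstacle to the parametric rate. To see how much a tail constraint can achieve, we impose the strongest one: Y lies in a known interval of length B. We allow X to be any nonnormal self-decomposable variable of finite variance. Self-decomposability is the property behind Ishwaran's construction.

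Under this constraint the rate depends on the jumps of X.

- If X has finite variation, the exponent is a step function of B, with values 1/2, 1/4, 1/6, … (Theorem 14). The steps occur at multiples of the length of the range of the jumps. With unbounded jumps the rate is $n^{-1/2}$ for all B.
- If X has infinite variation, $n^{-1/2}$ is unattainable however small B is (Theorem 19). It is then unattainable under any constraint that admits all laws on some interval.
- If the small jumps have index $s>1$ and the large jumps have tail exponent β, the size of the loss is governed by $\gamma=\beta(1-1/s)$ (Theorem 22). The rate is $n^{-1/2}\exp\{(\log n)^{\gamma+o(1)}\}$ for $\gamma<1$ and $n^{-1/(2\gamma)+o(1)}$ for $\gamma\ge1$.

For the class (2) it follows that $n^{-1/2}$ is attainable exactly when $\sum|\alpha_j|<\infty$ (Corollary 28).

The closest earlier results concern particular kernels. Hahn (1994) showed that the information in the Weibull mixture is singular. Ishwaran (1999) ruled out the parametric rate in a class of mixtures of exponential families, including the Weibull. Theorem 19 needs no exponential family structure, and Theorem 14 shows where the phenomenon ends. Matias (2002) and Butucea and Matias (2005) obtained logarithmic rates for an unknown noise scale under other restrictions on Y. For the normal kernel and compactly supported Y, Kim and Sen (2026) attain the rate $\log\log n/\log n$. For the Laplace kernel and compactly supported Y, Bariletto, Le, Rinaldo and Ho (2026) prove a linear inverse bound for the scale and a posterior rate $n^{-1/4}(\log n)^{5/4}$. Theorem 14 gives the minimax rate $n^{-1/2}$ in that model.

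Several of our tools are borrowed. The idea of truncating the variable responsible for nonidentifiability is Ishwaran's. Polynomial interpolation is a standard device for mixtures; see Wu and Yang (2020). Our test functions use the construction of Ingham (1934). The estimator relies on the one-sided structure studied by Donoho (1988), with a linear penalty resembling that of Kim and Sen (2026). Finally, finite variation amounts to convergence of the logarithmic integral of the characteristic function of X. The role of that integral in approximation by translates in unweighted $L^2$ is classical [Levinson and McKean (1964)].

Section 2 defines the model and gives criteria for lower and attainable rates. Section 3 constructs mixtures that are hard to distinguish. Sections 4 and 5 treat finite and infinite variation, and Section 6 returns to (2).

We use the following conventions. Distinct summands are independent. For a function $g$, $g_z$ denotes $g(\cdot-z)$. The Hellinger distance is given by $H^2=\int(\sqrt p-\sqrt q)^2$, and $\|\cdot\|_1$ is the total variation norm. Positive constants $c,C$ may change from line to line, but never depend on $n$, θ or the law of Y.

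## 2. Uniform estimation

Throughout, X has finite variance and characteristic function φ, where

$$\log\varphi(\xi)=i\xi\,\mathbb EX-\frac{\sigma^2\xi^2}2+\int(e^{i\xi x}-1-i\xi x)\frac{k(x)}{|x|}\,dx. \tag{3}$$

The function $k\ge0$ is nondecreasing on $(-\infty,0)$, nonincreasing on $(0,\infty)$ and not identically zero. These are exactly the nondegenerate, nonnormal self-decomposable laws of finite variance [Sato (1999), Corollary 15.11]. By the jumps of an infinitely divisible variable we mean those in its Lévy–Itô decomposition.

Put $\bar k(x)=k(x)+k(-x)$ for $x>0$, so that $\int_0^\infty x\bar k(x)\,dx<\infty$. We say that X has *finite variation* if $\sigma=0$ and $\int_0^\infty\bar k<\infty$, and *infinite variation* otherwise. With $\sup\emptyset=0$, let

$$\ell_\pm=\sup\{x>0:k(\pm x)>0\},\qquad \ell=\ell_++\ell_-\in(0,\infty].$$

Comparison of characteristic functions gives, for every $\rho\ge1$,

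$$\rho X=_DX+Z_\rho. \tag{4}$$

Here $Z_\rho$ is infinitely divisible, with Lévy density $(k(x/\rho)-k(x))/|x|$, mean $(\rho-1)\mathbb EX$ and variance $(\rho^2-1)\operatorname{Var}X$.

Fix $0<\theta_0<\theta_1<\infty$ and $B=2b>0$. Let $\mathscr P$ consist of the mixtures (1) with $\theta\in[\theta_0,\theta_1]$ and $|Y|\le b$. Centering the interval loses no generality, since a constant can be moved into X. We observe independent copies $M_1,\dots,M_n$ of M.

**Definition 5.** A positive sequence $\delta_n$ is *attainable* if some estimators satisfy

$$\lim_{A\to\infty}\limsup_n\sup_{\mathbb P\in\mathscr P}\mathbb P^n\{|\hat\theta_n-\theta|\ge A\delta_n\}=0.$$

It is a *lower rate* if, for some $c>0$,

$$\liminf_n\inf_{\hat\theta_n}\sup_{\mathbb P\in\mathscr P}\mathbb P^n\{|\hat\theta_n-\theta|\ge c\delta_n\}>0.$$

It is *exact* if both hold.

Let $h(\delta)$ be the infimum of the Hellinger distance between members of $\mathscr P$ with scales $\theta_0$ and $(1+\delta)\theta_0$. The following is the two-point bound of Le Cam (1973).

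**Lemma 6.** *If $\delta_n\to0$ and $h(\delta_n)=O(n^{-1/2})$, then $\delta_n$ is a lower rate. If $h(\delta)=o(\delta)$ as $\delta\downarrow0$, then $n^{-1/2}$ is not attainable.*

*Proof.* Two laws at Hellinger distance $H$ have $n$-fold products with affinity $(1-H^2/2)^n$. If $nH^2$ is bounded, the sum of the error probabilities of any test between them is bounded away from zero. If $nH^2\to0$, that sum is at least $1-o(1)$. The first fact gives the first assertion. For the other, apply the second fact with $\delta=A/\sqrt n$ and $A$ arbitrary. □

For upper bounds, divide the data by a trial scale $t\le\theta$. By (4), $M/t$ is a location mixture of X with mixing variable $Z_\rho+\rho Y$, where $\rho=\theta/t$. A trial scale that is too small therefore puts mixing mass outside $[-b,b]$, and we test for this mass.

**Lemma 7.** *For each $n$, let $\kappa(y)=\int e^{i\xi y}\mu(d\xi)$ be nonnegative, where μ is a finite complex measure, and let $0<T\le\infty$. Suppose that the positive numbers $e_n,c_n$ and a fixed integer $j\ge1$ satisfy*

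$$n^{-1/2}\int_{|\xi|\le T}\frac{1+|\xi|}{|\varphi(\xi)|}\,|\mu|(d\xi)+|\mu|\{|\xi|>T\}+\sup_{|y|\le b}\kappa(y)\le e_n \tag{8}$$

*and, whenever $1\le\rho\le\theta_1/\theta_0$ and $|Y|\le b$,*

$$\mathbb E\kappa(Z_\rho+\rho Y)\ge c_n(\rho-1)^j. \tag{9}$$

*Then $\delta_n=(e_n/c_n)^{1/j}$ is attainable.*

*Proof.* Define

$$\psi(x)=\operatorname{Re}\int_{|\xi|\le T}\frac{e^{i\xi x}}{\varphi(\xi)}\,\mu(d\xi),\qquad \Phi_n(t)=\frac1n\sum_{i=1}^n\psi(M_i/t).$$

Let $\hat\theta_n$ be the smallest minimizer over $[\theta_0,\theta_1]$ of $|\Phi_n(t)|+e_nt/(2\theta_1\delta_n)$.

Both ψ and ψ′ are bounded by $\sqrt n\,e_n$, and $\mathbb EM^2\le C$. The process $G=\Phi_n-\mathbb E\Phi_n$ therefore satisfies

$$\mathbb E\sup|G|\le\mathbb E|G(\theta_0)|+\int_{\theta_0}^{\theta_1}\mathbb E|G'(t)|\,dt\le Ce_n.$$

For $t\le\theta$ put $\Phi(t)=\mathbb E\kappa(Z_\rho+\rho Y)$, with $\rho=\theta/t$. By (4) and (8), $|\mathbb E\Phi_n(t)-\Phi(t)|\le e_n$ and $\Phi(\theta)\le e_n$. Hence

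$$R=\sup_{\theta_0\le t\le\theta}|\Phi_n(t)-\Phi(t)|+\Phi(\theta)$$

has expectation at most $Ce_n$.

Write $x=|\hat\theta_n-\theta|/(\theta_1\delta_n)$ and compare the criterion at $\hat\theta_n$ and at θ. If $\hat\theta_n\ge\theta$, then $e_nx/2\le R$. If $\hat\theta_n<\theta$, then (9) gives

$$e_nx^j-R\le|\Phi_n(\hat\theta_n)|\le R+e_nx/2.$$

In both cases $x\le1+4R/e_n$. Thus $\mathbb E|\hat\theta_n-\theta|\le C\delta_n$. □

## 3. Nearly indistinguishable mixtures

Consider first the Dickman law, for which $\sigma=0$ and $k=1_{(0,1)}$. With $\rho=1+\delta$, the variable $Z_\rho$ is, up to a constant, compound Poisson. It has about δ jumps on average, each of size close to 1. If $m<B<m+1$, the mixing variable can absorb $m$ of these jumps. The event that there are more has probability of order $\delta^{m+1}$.

Two lemmas turn this observation into a bound on $h$. The first reduces the general $Z_\rho$ to a few bounded jumps. The second shows that the jumps we cannot absorb contribute their probability, rather than its square root, to the Hellinger distance.

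For a density $p$ and a function $f$ vanishing where $p$ does, put $\|f\|_p^2=\int f^2/p$. Then

$$H(p,q)\le\|q-p\|_p,\qquad \|f*g\|_{p*q}\le\|f\|_p\|g\|_q. \tag{10}$$

For the second inequality, let $V\sim p$ and $V'\sim q$ be independent. The ratio $(f*g)/(p*q)$ is the conditional expectation of $(f/p)(V)\,(g/q)(V')$ given $V+V'$, so Jensen's inequality applies. In the same way, convolving $f$ and $p$ with a common probability measure cannot increase $\|f\|_p$. Such a convolution also cannot increase a Hellinger distance.

For $\tau\ge1$ let $v(\tau)^2=\int_\tau^\infty x\bar k(x)\,dx$. This tends to zero as $\tau\to\infty$.

**Lemma 11.** *Fix $0<w<b/2$ and an integer $N\ge1$. For all sufficiently small δ, with $\rho=1+\delta$, and for all $\tau\ge1$, there is a compound Poisson variable $S$ with the following properties. The constants do not depend on δ or τ.*

(a) *The expected number of jumps of $S$ is at most $C\delta$, and the jumps lie in $[-\rho\min(\ell_-,\tau),\ \rho\min(\ell_+,\tau)]$.*

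(b) *Let $S_j$ equal $S$ if $S$ has at most $j$ jumps, and 0 otherwise. Whenever $|U|,|U'|\le b-2w$,*

$$h(\delta)\le H(X+U+S_{2N},\,X+U')+C\delta v(\tau)+C\delta^N. \tag{12}$$

*Proof.* Write $X=X'+X''$, where $X''$ is the sum of the jumps of modulus greater than τ. Then $\mathbb E(X'')^2\le v(\tau)^2+v(\tau)^4\le Cv(\tau)^2$. The variable $X'$ has the form (3) with $k1_{[-\tau,\tau]}$ in place of $k$. Hence $\rho X'=_DX'+Z$, where the mean and variance of $Z$ are $O(\delta)$ uniformly in τ.

Put $\eta=w/(4N)$ and write $Z=S+S'$, where $S$ is the sum of the jumps of $Z$ of modulus greater than η. Their expected number is at most $\eta^{-2}\operatorname{Var}Z$, which proves (a).

Also $|\mathbb ES|\le\eta^{-1}\operatorname{Var}Z$, so the mean and variance of $S'$ are $O(\delta)$. For $\lambda=(2\eta)^{-1}\log(1/\delta)$,

$$\log\mathbb Ee^{\pm\lambda S'}\le\lambda|\mathbb ES'|+\tfrac12\lambda^2e^{\lambda\eta}\operatorname{Var}S'\le C.$$

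Thus $\mathbb P\{|S'|>w\}\le C\delta^{2N}$. By (a), $\mathbb P\{S\ne S_{2N}\}\le C\delta^{2N}$ as well.

Let $V$ have a density with finite Fisher information, supported in $[-w,w]$. The variable

$$\rho X+U+V=_DX'+S+S'+U+(V+\rho X'')$$

is a mixture with scale ρ and mixing variable $(U+V)/\rho\in[-b,b]$. By joint convexity of $H^2$,

$$H(V+\rho X'',V+X'')^2\le C\delta^2\,\mathbb E(X'')^2.$$

So replacing $\rho X''$ by $X''$ costs at most $C\delta v(\tau)$ in Hellinger distance. Since $H^2$ is bounded by the $L^1$ distance, replacing $S$ by $S_{2N}$ and $S'$ by $S'1\{|S'|\le w\}$ costs at most $C\delta^N$. Finally, replace $X+U+S_{2N}$ by $X+U'$. The result is a mixture with scale 1 and mixing variable

$$U'+V+S'1\{|S'|\le w\}\in[-b,b].$$

Multiplying both mixtures by $\theta_0$ proves (12). □

Let Γ be $\mathbb R$, $[0,\infty)$ or $(-\infty,0]$, according as X has jumps of both signs, only positive jumps or only negative jumps. Let $X_{1/2}$ have characteristic function $\varphi^{1/2}$.

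**Lemma 13.** *Let $U$ be uniform on an interval of fixed positive length, and let $g$ be the density of $X_{1/2}+U$ or of $X+U$. Then*

$$\|g_z\|_g\le(2+|z|)^{C(1+|z|)}\qquad\text{for }z\in\Gamma.$$

*Proof.* By symmetry take $z>0$. Choose $a,\lambda>0$ with $k(x)/(2x)\ge\lambda/a$ on $(0,a)$. Then $X_{1/2}$ has an independent summand $X_0$ consisting of a Poisson(λ) number $J$ of jumps, each uniform on $(0,a)$. It suffices to prove the bound when $g$ is the density of $X_0+U$.

Let $u$ be the density of $U$, and let $\mathcal A$ denote convolution with the uniform law on $(0,a)$. Then $g=\sum_j\pi_j\mathcal A^ju$, where $\pi_j=\mathbb P\{J=j\}$.

The function $\mathcal Au$ is bounded away from zero on the interval of length $a/2$ immediately to the right of the support of $u$. Hence $u_y\le C_0(I+\mathcal A)u$ for $0\le y\le a/2$. Iterating $d=\lceil2z/a\rceil$ times gives $u_z\le C_0^d(I+\mathcal A)^du$. Since $\pi_{j-i}\le\pi_j(j/\lambda)^i$ for $0\le i\le j$,

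$$g_z\le C_0^d\sum_j\pi_j(1+j/\lambda)^d\mathcal A^ju.$$

Thus $g_z/g$ is at most $C_0^d$ times the conditional expectation of $(1+J/\lambda)^d$ given $X_0+U$. It follows that

$$\|g_z\|_g^2\le C_0^{2d}\,\mathbb E(1+J/\lambda)^{2d}\le C_0^{2d}(2d)!\,\mathbb Ee^{1+J/\lambda},$$

which gives the assertion. □

## 4. Rates of estimation under finite variation

**Theorem 14.** *Suppose X has finite variation, and let $m=\lfloor B/\ell\rfloor$, with $m=0$ if $\ell=\infty$. Then $n^{-1/(2m+2)}$ is attainable. If $B/\ell$ is not a positive integer, this rate is exact.*

For the Dickman kernel the exact rate is $n^{-1/2}$ when $B<1$, $n^{-1/4}$ when $1<B<2$, $n^{-1/6}$ when $2<B<3$, and so on. At a threshold $B=m\ell$ the proof gives the lower rate $n^{-1/(2m)}$. We do not determine the exact rate there.

*Proof of Theorem 14.* **Lower bound.** If $m=0$, take $V$ in $[-b,b]$ with finite Fisher information. Then $h(\delta)\le H(\rho X+V,X+V)\le C\delta$, and Lemma 6 applies.

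Now suppose $m\ge1$ and $m\ell<B$. Choose $w>0$ with $m\ell+8w\le B$. Apply Lemma 11 with $N=m+1$ and $\tau=\max(1,\ell)$, so that $v(\tau)=0$. Let $U$ be uniform on the interval of length $2w$ centered at $m(\ell_--\ell_+)/2$, and let $U'=_DU+S_m$. Once $m\ell\delta\le w$, both variables lie in $[-b+2w,b-2w]$.

Let $p$ be the density of $X+U$. For small δ, the density of $X+U'$ is at least $p/2$. The density of $X+U+S_{2N}$ differs from it by $\int(p_z-p)\,\nu(dz)$. Here ν is the law of $S$ restricted to the event of between $m+1$ and $2N$ jumps. It has mass $O(\delta^{m+1})$ and is carried by a fixed compact subset of Γ. By (10), Lemma 13 and Minkowski's inequality,

$$H(X+U+S_{2N},X+U')\le\sqrt2\int\|p_z-p\|_p\,\nu(dz)\le C\delta^{m+1}.$$

Hence $h(\delta)\le C\delta^{m+1}$, and $n^{-1/(2m+2)}$ is a lower rate.

**Upper bound.** We first build the function κ for Lemma 7. Given integers $N_i\ge0$ for $i\ge0$, let ω be the law of a sum of independent uniform variables, $N_i$ of them on $[-3\cdot2^{-i},3\cdot2^{-i}]$ for each $i$. Assume that $r=3\sum_iN_i2^{-i}$ is finite. Then ω is carried by $[-r,r]$, and its characteristic function satisfies

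$$|\hat\omega(\xi)|\le\left(\frac{2^i}{3|\xi|}\right)^{N_i}\qquad\text{for every }i. \tag{15}$$

Put $\kappa=1-1_{[-b-r,b+r]}*\omega$. This function is nonnegative, vanishes on $[-b,b]$ and equals 1 outside $[-b-2r,b+2r]$. When $\hat\omega$ is integrable, the corresponding μ consists of a unit atom at zero and a density of modulus at most $(b+r)|\hat\omega|$. Define

$$\Omega(\xi)=\sup_{|u|\le\xi}\log\frac1{|\varphi(u)|}+3\log(1+\xi). \tag{16}$$

If $N_i\ge\Omega(2^{i+1})$, then (15) gives

$$(1+|\xi|)\,|\hat\omega(\xi)/\varphi(\xi)|\le(1+|\xi|)^{-2}\qquad\text{for }2^i\le|\xi|\le2^{i+1}.$$

Since $\sigma=0$, the supremum in (16) is at most $\int_0^\infty\min(2,\xi^2x^2)\bar k(x)\,dx/x$. Moreover $\sum_{i\ge0}2^{-i}\min(2,4^ix^2)\le Cx$. Finite variation therefore implies $\sum_i2^{-i}\Omega(2^i)<\infty$.

Take $N_i=\lceil\Omega(2^{i+1})\rceil$ for $i\ge i_0$, and $N_i=0$ otherwise. Choose $i_0$ so large that $B+4r<(m+1)\ell$. Then (8) holds with $T=\infty$ and $e_n=Cn^{-1/2}$.

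It remains to verify (9) with $j=m+1$ and constant $c_n$. For $a>0$, the expected number of jumps of $Z_\rho$ exceeding $a$ is

$$\int_{a/\rho}^a\frac{k(x)}x\,dx\ \in\ \big[k(a)\log\rho,\ k(a/\rho)\log\rho\big], \tag{17}$$

and similarly for negative jumps. Choose $a_\pm\in(0,\ell_\pm)$, or $a_\pm=0$ if $\ell_\pm=0$, so that $(m+1)(a_++a_-)>B+4r$. Call a jump *long* if it lies outside $[-a_-,a_+]$. Condition on the value $z$ of $Z_\rho+\rho Y$ with the long jumps removed. Either

$$z+(m+1)a_+>b+2r\qquad\text{or}\qquad z-(m+1)a_-<-b-2r.$$

In the first case, consider the event that there are no long negative jumps and, if $a_+>0$, exactly $m+1$ long positive jumps. On this event $\kappa(Z_\rho+\rho Y)=1$. By (17) and the boundedness of ρ, its conditional probability is at least $c(\rho-1)^{m+1}$. The second case is symmetric. This proves (9), and Lemma 7 completes the proof. □

**Remark 18.** In the case $m=0$, the bound on Y cannot be replaced by a moment constraint. Let $g$ be any continuous function on $\mathbb R$ with $g(0)<1$, and require only $\mathbb Eg(Y)\le1$. Choose $b$ so that $g<1$ on $[-b,b]$. Run the proof of Lemma 11 with $N=2$, $U=0$ and $U'=S_4$. For fixed τ, both mixing variables are uniformly bounded and leave $[-b,b]$ with probability $O(\delta)$. They therefore satisfy the constraint for small δ. The two mixtures are at distance at most $C\delta v(\tau)+C\delta^2$. Since τ is arbitrary, $n^{-1/2}$ is unattainable.

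## 5. Rates of estimation under infinite variation

Under finite variation we detected mixing mass outside $[-b,b]$ with a single bounded test function. Under infinite variation this fails. A distant translate of the kernel can be imitated by a signed combination of translates from inside the interval. The distant translate has probability only $O(\delta)$, so the signed combination can be added to a uniform mixing density without making it negative.

**Theorem 19.** *If X has infinite variation, then $h(\delta)=o(\delta)$ for every $B>0$. In particular, $n^{-1/2}$ is not attainable.*

To measure the loss we use two indices. The first concerns small jumps. Suppose that either $\sigma>0$, in which case we put $s=2$, or

$$\sigma=0\quad\text{and}\quad\bar k(x)=x^{-s+o(1)}\ \text{ as }x\downarrow0,\qquad1<s\le2. \tag{20}$$

The second concerns large jumps. Suppose that

$$\frac{\log\log(1/\bar k(x))}{\log x}\to\beta\in(0,\infty]\qquad\text{as }x\to\infty, \tag{21}$$

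where bounded jumps count as $\beta=\infty$.

**Theorem 22.** *Assume that $\sigma>0$ or (20) holds, and that (21) holds. Put $\gamma=\beta(1-1/s)$. For every $B>0$ and all sufficiently small $\varepsilon>0$:*

(i) *If $\gamma<1$, then $n^{-1/2}\exp\{(\log n)^{\gamma-\varepsilon}\}$ is a lower rate and $n^{-1/2}\exp\{(\log n)^{\gamma+\varepsilon}\}$ is attainable.*

(ii) *If $1\le\gamma<\infty$, then $n^{-1/(2\gamma)-\varepsilon}$ is a lower rate and $n^{-1/(2\gamma)+\varepsilon}$ is attainable.*

(iii) *If $\gamma=\infty$, then $n^{-\varepsilon}$ is a lower rate. Thus no polynomial rate is attainable.*

For example, $\sigma=1$ and $k(x)=\exp(-|x|^\beta)$ give the exponent $1/\beta$ for every $\beta\ge2$. So every exponent in $(0,1/2]$ occurs.

The lower bounds rest on an estimate for the derivatives of the kernel.

**Lemma 23.** *If X has infinite variation, then $X_{1/2}$ has a smooth density $f$ with*

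$$\|f^{(j)}\|_f\le(a_1\cdots a_j)^{-1},\qquad j\ge1,$$

*for a positive nonincreasing sequence satisfying $\sum a_j=\infty$. If $\sigma>0$ or (20) holds, one can take $a_j=j^{-1/s+o(1)}$.*

*Proof.* If $\sigma>0$, apply (10) to the normal factor. The norms of the Hermite polynomials give $a_j=\sigma/\sqrt{2j}$. Assume now that $\sigma=0$.

Let $D$ be the sum of the points of a Poisson process with intensity $4/x$ on $(0,1)$. We first show that $D$ has finite Fisher information $I$. Differentiating its Laplace transform shows that it has a density $g$ with

$$xg(x)=4\int_{x-1}^xg.$$

Thus $g$ is continuous, positive on $(0,\infty)$ and proportional to $x^3$ on $[0,1]$, and $xg'(x)=3g(x)-4g(x-1)$.

Every self-decomposable law is unimodal [Yamazato (1978)], so $g$ is eventually nonincreasing. For large $x$ the integral equation then gives $xg(x)\ge2g(x-1/2)$. Applying this twice gives $g(x-1)\le x^2g(x)/4$. Therefore

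$$I\le18\int_0^\infty\frac{g(x)}{x^2}\,dx+32\int_1^\infty\frac{g(x-1)^2}{x^2g(x)}\,dx<\infty.$$

Now put $d_j=\sup\{x\in(0,1]:\bar k(x)\ge16j\}$. These numbers are positive and nonincreasing, and

$$\sum_jd_j=\int_0^1\lfloor\bar k(x)/16\rfloor\,dx=\infty.$$

By monotonicity of $k$, there is a sign $\epsilon_j$ such that $k(\epsilon_jx)\ge8j$ on $(0,d_j)$. Considering the largest index that contributes to the sum, we obtain

$$\sum_j4\cdot1\{0<\epsilon_jx<d_j\}\le k(x)/2\qquad\text{for }x\ne0.$$

Hence, for each $j$, the laws of $\epsilon_1d_1D,\dots,\epsilon_jd_jD$ are simultaneous convolution factors of the law of $X_{1/2}$. Differentiate each factor once. This shows that $f$ has integrable derivatives of all orders, and (10) gives the bound with $a_j=d_j/\sqrt I$. Under (20), $d_j=j^{-1/s+o(1)}$. □

For the rest of the lower bound argument, put $w=b/5$. Let $U_0$ be uniform on $[-w,w]$ and $U_1$ uniform on $\{-2w,0,2w\}$. Then $U=U_0+U_1$ is uniform on $[-3w,3w]$. Let $q$ and $p$ be the densities of $X+U_0$ and $X+U$. Let $\mathcal J$ be the interval $\Gamma\cup[-2w,2w]$.

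Split X into two copies of $X_{1/2}$, and combine Lemmas 13 and 23 by means of (10). Since $q_y\le3p$ for $|y|\le2w$, we obtain

$$\|q_z^{(j)}\|_p\le\frac{\sqrt3\,(2+|z|)^{C(1+|z|)}}{a_1\cdots a_j},\qquad z\in\mathcal J,\ j\ge0. \tag{24}$$

In particular, $z\mapsto q_z$ is a smooth curve on $\mathcal J$ in the real Hilbert space with norm $\|\cdot\|_p$.

**Lemma 25.** *Fix $N\ge1$ and let $\tau\ge1$. Suppose that for each $z\in\mathcal J$ with $|z|\le4N\tau+2w$ there is a signed measure $\chi^z$ on $[-2w,2w]$, measurable in $z$ and of total mass one, such that*

$$\|\chi^z\|_1\le\Lambda,\qquad\|q_z-q*\chi^z\|_p\le\Delta.$$

*If $\Lambda\delta\le c$, then $h(\delta)\le C\{\delta\Delta+\delta v(\tau)+\delta^N\}$. The constants do not depend on δ, τ, Λ or Δ.*

*Proof.* Note that $\Lambda\ge1$, so δ is small. Take $S$ from Lemma 11, and let π be the law of $U_1+S_{2N}$ minus the law of $U_1$. It has total mass zero, satisfies $\|\pi\|_1\le C\delta$, and is carried by the stated range of $z$. The density of $X+U+S_{2N}$ is $p+\int q_z\,\pi(dz)$.

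Let $u$ and $u^\circ$ be the densities of $U$ and $U_0$, and define

$$\tilde u=u+\int u^\circ*\chi^z\,\pi(dz).$$

This function integrates to one, and $|\tilde u-u|\le3\Lambda\|\pi\|_1u\le u/2$ if $c$ is small. It is therefore the density of a variable $U'$ with $|U'|\le3w=b-2w$. The density of $X+U'$ is $p+\int q*\chi^z\,\pi(dz)$, which is at least $p/2$. By (10), the first term in (12) is at most $\sqrt2\,\Delta\|\pi\|_1$. □

*Proof of Theorem 19.* We use the Denjoy–Carleman theorem in the following form [Hörmander (1990), Theorem 1.3.8]. Let $a_j$ be positive and nonincreasing with $\sum a_j=\infty$. If a smooth function $F$ on an interval satisfies $|F^{(j)}|\le C/(a_1\cdots a_j)$ for all $j$ and vanishes on a nondegenerate subinterval, then it vanishes identically.

Suppose $g$ is orthogonal to $q_y$ for all $|y|\le2w$. By (24), the theorem applies to $F(z)=\langle g,q_z\rangle_p$ on compact subintervals of $\mathcal J$, so $F\equiv0$. Hence every $q_z$ with $z\in\mathcal J$ lies in the closed span of $\{q_y:|y|\le2w\}$.

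Fix $N=2$, $\tau\ge1$ and $\Delta>0$. The functions $q_z$ in Lemma 25 form a compact set. Finitely many signed measures χ on $[-2w,2w]$ therefore suffice to approximate all of them to within $\Delta/3$ by the functions $q*\chi$. Since $|\int f|\le\|f\|_p$ for every $f$, the mass of each χ is within $\Delta/3$ of one. Correcting the mass by an atom at zero adds at most $\sqrt3\,\Delta/3$ to the error. The hypothesis of Lemma 25 thus holds with a finite Λ that does not depend on δ. Consequently

$$\limsup_{\delta\downarrow0}h(\delta)/\delta\le C\{\Delta+v(\tau)\}.$$

Let $\Delta\downarrow0$ and $\tau\to\infty$, and apply Lemma 6. □

*Proof of Theorem 22.* Write $L=\log n$ and $\zeta=1-1/s\in(0,1/2]$, so that $\gamma=\beta\zeta$.

**Lower bounds.** Take $K\ge2$ equally spaced nodes $y_0,\dots,y_{K-1}$ spanning $[-2w,2w]$. Let $\chi^z$ give to $y_i$ the value at $z$ of the $i$th Lagrange basis polynomial. These weights sum to one, and for the range of $z$ in Lemma 25,

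$$\|\chi^z\|_1\le\left(\frac{(|z|+2w)(K-1)}{4w}\right)^{K-1}\sum_{i=0}^{K-1}\frac1{i!\,(K-1-i)!}\le(C\tau)^K.$$

Apply the interpolation error formula to $\langle g,q_z\rangle_p$ for unit vectors $g$. By (24),

$$\|q_z-q*\chi^z\|_p\le\frac{(C\tau)^{K+C\tau}}{K!\,a_1\cdots a_K}.$$

By Lemma 23 the denominator is $\exp\{(\zeta+o(1))K\log K\}$.

Choose $\tau=L^x$ and $K=\lfloor yL/\log L\rfloor$, where $0<x<\zeta$ and $y>0$. Since $\tau\log\tau=o(L)$, the hypothesis of Lemma 25 holds with

$$\Lambda=n^{xy+o(1)},\qquad\Delta=n^{-(\zeta-x)y+o(1)}.$$

By (21), $v(\tau)\le\exp(-L^{x\beta'})$ eventually, for every $0<\beta'<\beta$.

If $\gamma<1$, take $\delta=n^{-1/2}\exp(L^{\gamma-\varepsilon})$, $N=2$ and $y=1/2$. Choose $x<\zeta$ with $x\beta>\gamma-\varepsilon$. Then $\Lambda\delta\to0$, and each of $\delta\Delta$, $\delta v(\tau)$ and $\delta^2$ is $o(n^{-1/2})$.

If $1<\gamma\le\infty$, take $\delta=n^{-1/(2\gamma)-\varepsilon}$, $N\ge1/\varepsilon$ and $y=1/(2\zeta)$. Choose $x\in(1/\beta,\zeta)$ with $xy<1/(2\gamma)+\varepsilon$. Then $\Lambda\delta$ tends to zero polynomially, and

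$$\delta\Delta=\Lambda\delta\,n^{-1/2+o(1)}=o(n^{-1/2}).$$

Also $v(\tau)=o(1/n)$, because $x\beta>1$, and $\delta^N\le1/n$.

In both cases Lemmas 25 and 6 give the stated lower rate. The case $\gamma=1$ follows from Theorem 19.

**Upper bounds.** For all sufficiently large $a$, uniformly over $1\le\rho\le\theta_1/\theta_0$ and $|Y|\le b$,

$$\mathbb P\{|Z_\rho+\rho Y|>a\}\ge c(\rho-1)\bar k(2a). \tag{26}$$

To see this, remove the jumps of $Z_\rho$ of modulus greater than $2a$. What remains of $Z_\rho+\rho Y$ has a uniformly bounded second moment, so it lies in $[-a,a]$ with probability at least 1/2. Independently, by (17), exactly one jump was removed with probability at least $c(\rho-1)\bar k(2a)$.

For every $s'>s$ we also have $\Omega(\xi)\le C\xi^{s'}$ for $\xi\ge1$. When $s<2$ this follows from (20) and the integral bound given after (16). When $s=2$ it follows from $\log(1/|\varphi(\xi)|)\le\xi^2\operatorname{Var}X/2$.

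For (i), use the function κ of Section 4 with finitely many scales. Let $i_1$ be the least integer with $2^{i_1s'}\ge L$, and put $T=2^{i_1}$. Take $N_i=\lceil C_12^{is'}\rceil$ for $0\le i\le i_1$, and $N_i=0$ otherwise. Here $C_1\ge1$ is chosen so that $N_i\ge\Omega(2^{i+1})$ for $i\le i_1$. Then $r\asymp L^{1-1/s'}$.

The integral in (8) is at most $C(1+r)$. By (15) and $N_{i_1}\ge L$, the second term is at most $C(1+r)T/n$. The third term is zero. So we may take $e_n=Ln^{-1/2}$ for large $n$. By (26), condition (9) holds with $j=1$ and $c_n=c\bar k(2b+4r)$. Lemma 7 shows that

$$\frac{Ln^{-1/2}}{\bar k(CL^{1-1/s'})} \tag{27}$$

is attainable. Taking $s'$ close to $s$ and using (21) proves (i).

For (ii), fix $\zeta<\zeta'<1$ and put

$$\lambda=L^{-\zeta'},\qquad K=\left\lceil\frac L{4\zeta'\log L}\right\rceil,\qquad\kappa(y)=\left(1-\frac{\sin^2\lambda y}{\lambda^2y^2}\right)^K.$$

The corresponding μ has total variation at most $2^K=n^{o(1)}$ and is carried by $[-2K\lambda,2K\lambda]$. Since $(1-\zeta')s<1$, we have $\Omega(2K\lambda)=o(L)$. Moreover $\lambda^{2K}=n^{-1/2+o(1)}$, and

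$$\{c\min(\lambda^2y^2,1)\}^K\le\kappa(y)\le(\lambda y)^{2K}.$$

Thus (8) holds with $T=\infty$ and $e_n=n^{-1/2+o(1)}$.

Apply (26) with $a=L^x$, where $0<x<1/\beta\le\zeta$. Then $\lambda a\le1$ and $\bar k(2a)=n^{-o(1)}$. So (9) holds with $j=1$ and

$$c_n=c\,(c\lambda^2a^2)^K\,\bar k(2a)=n^{-1/2+x/(2\zeta')+o(1)}.$$

By Lemma 7, the rate $n^{-x/(2\zeta')+o(1)}$ is attainable. Taking $x$ close to $1/\beta$ and $\zeta'$ close to ζ completes the proof. □

## 6. Summable and square summable exponentials

**Corollary 28.** *Let X have the form (2), and let $B>0$ be arbitrary.*

(i) *The rate $n^{-1/2}$ is attainable if and only if $\sum_{j\ge1}|\alpha_j|<\infty$.*

(ii) *For some $C$, the rate $n^{-1/2}\exp(C\sqrt{\log n})$ is attainable.*

(iii) *If $|\alpha_j|\asymp j^{-p}$ with $1/2<p<1$, then for all small $\varepsilon>0$, $n^{-1/2}\exp\{(\log n)^{1-p-\varepsilon}\}$ is a lower rate and $n^{-1/2}\exp\{(\log n)^{1-p+\varepsilon}\}$ is attainable.*

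*Proof.* The variable X has the form (3) with $\sigma=0$ and

$$\bar k(x)=\sum_{j\ge1:\ \alpha_j\ne0}\exp(-x/|\alpha_j|).$$

Thus $\ell=\infty$ and $\int_0^\infty\bar k=\sum_{j\ge1}|\alpha_j|$. Theorems 14 and 19 give (i).

For $x\ge1$,

$$e^{-x/|\alpha_1|}\le\bar k(x)\le\bar k(1)e^{-(x-1)/|\alpha_1|},$$

so $\beta=1$. The derivation of (27) used only (26) and the bound $\Omega(\xi)\le C\xi^{s'}$. The latter holds with $s'=2$ for every X of the form (3). This gives (ii).

In case (iii), $\bar k(x)\asymp x^{-1/p}$ as $x\downarrow0$. Theorem 22(i) therefore applies with $s=1/p$ and $\gamma=1-p$. □

Hence Ishwaran's limiting exponent 1/2 is correct throughout the class (2), but the parametric rate itself is available only in the summable case. The Gumbel and logistic kernels have $|\alpha_j|\asymp1/j$ and fall just outside that case. Parts (i) and (ii) apply to them, but their index is $s=1$, so Theorem 22 does not give the size of their loss.
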